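# The Worst-Case Cost of Greedy Repair for Elitist Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility rules and greedy repair are two standard ways to handle the knapsack constraint in evolutionary algorithms (EAs). He, Chong and Yao compared them for the (1+1) EA started from the empty knapsack. In their examples with $n$ items, repair gains a factor $\Omega(n^{n-2})$, but the largest proven loss is a factor $\Omega(n)$. This paper asks how much repair can lose. The answer depends on the treatment of equal fitness values. If ties are accepted, the worst-case slowdown is $n^{n-O(\sqrt n)}$. If ties are rejected or do not occur, it lies between $2.15^n$ and $2.2^n$, and the upper bound holds for every repair operator. In both settings, repair can turn a polynomial mean hitting time into an exponential one. The upper bound follows from a general estimate: without repair, every feasible solution is visited with probability at least $2.2^{-n}$.

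**Index Terms:** evolutionary algorithms, hitting time, hitting probability, constraint handling, knapsack problem

## I. Introduction

An EA for a constrained problem must decide what to do with an infeasible offspring. Feasibility rules discard it when the parent is feasible. Greedy repair removes items until it fits. Every improving mutation of the first algorithm is also available to the second, so repair never lowers the probability of improving a given solution. It can do harm only by changing where the search spends its time.

He, Chong and Yao [1] used hitting probabilities to exhibit such harm. Let $T_F$ and $T_R$ be the mean hitting times of the (1+1) EA with feasibility rules and with greedy repair. Their instance KP3 has $T_F/T_R=\Omega(n^{n-2})$. Their instance KP2 has $T_R/T_F=\Omega(n)$, but both algorithms need superexponential time on it. The research question of this paper is whether this imbalance is inherent. How large can $T_R/T_F$ be, and can repair make an easy instance hard?

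The paper makes three contributions.

First, on instances without ties, every repair operator satisfies $T_R\le 2.2^n\,T_F$ for large $n$ (Theorem 2). The largest possible gain is $\Theta(n^{n-1})$, so the imbalance is real.

Secondly, the base $2.2$ is nearly optimal. There are instances without ties on which $T_F$ is polynomial and $T_R\ge 2.15^n$ (Theorem 3).

Thirdly, accepting ties removes the imbalance to first order in the exponent. The slowdown then reaches $n^{n-2\sqrt n-O(1)}$. For each fixed $\varepsilon>0$, $T_F$ can be polynomial while $T_R=\Omega(n^{(1-\varepsilon)n})$ (Theorem 4).

Section II discusses earlier work, and Section III fixes the notation. Section IV proves the upper bound. Sections V and VI construct the instances without and with ties. Section VII compares the loss with the gain, and Section VIII concludes.

## II. Related Work

Michalewicz [2] compared penalties and repair experimentally on the knapsack problem. He, Zhou and Yao [3] analyzed his restrictive-capacity and average-capacity classes and found repair more efficient on both. Zhou and He [4] showed that penalty coefficients can decide between polynomial and exponential time. He, Mitavskiy and Zhou [5] constructed local optima from which EAs with repair need exponential time. These studies do not bound the ratio $T_R/T_F$ over all instances. To our knowledge, the best previous lower bound on its maximum is the $\Omega(n)$ of [1], and no nontrivial upper bound was known.

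Repair resembles Lamarckian local search, whose effects have been analyzed on constructed benchmarks [6], [7]. Jansen and Wegener [8] showed that the treatment of ties can change the hitting time exponentially.

The proofs use fitness levels [9] and visit or hitting probabilities [1], [10]. Three further ideas come from earlier work.

1. A run of improving one-bit flips has probability at least $n!/(en)^n$. Doerr [11] used such runs to prove exponential upper bounds. This argument would give Theorem 1 with $e^2\approx7.39$ in place of $2.2$.
2. Treating mutations that flip bits in both directions pessimistically follows Jansen's model for monotone functions [12].
3. Exponential drift functions go back to Hajek [13].

## III. Preliminaries

This section defines the two algorithms and collects the tools used later.

### A. The Knapsack Problem and the Two EAs

There are $n$ items with values $v_i>0$ and weights $0<w_i\le C$. A solution is a set $x$ of items, identified with a bit string. It is feasible if its weight is at most $C$. Its fitness $f(x)$ is its total value.

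As in [1], both EAs start from the empty set. They create an offspring by flipping each bit independently with probability $1/n$.

- Algorithm $F$ (feasibility rules) discards an infeasible offspring.
- Algorithm $R$ (greedy repair) repeatedly removes an item of smallest ratio $v_i/w_i$ until the offspring is feasible. Equal ratios may be resolved arbitrarily.

A fitter feasible offspring replaces the parent, and a less fit one does not. An algorithm *accepts ties* if an equally fit offspring replaces the parent, and *rejects ties* otherwise. In [1], $R$ accepts ties and the rule for $F$ is not specified. In the companion paper [14], $F$ accepts ties. Both readings are covered here.

An instance is *tie-free* if distinct feasible solutions have distinct values. This holds for generic values and makes the tie rule irrelevant.

We often use the fact that a mutation flips exactly a prescribed set of $k\ge1$ bits with probability at least $n^{-k}/e$. Also, any prescribed offspring has probability at least $n^{-n}$. Hence
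$$1\le T_F,\,T_R\le n^n. \tag{1}$$

### B. Hitting Time and Hitting Probability

For either algorithm, let $T$ be the mean number of generations until an optimum is reached. Let $h(x)$ be the probability of ever visiting $x$. Let $p(x)$ be the probability of a strict improvement from $x$ in one generation. Subscripts $F$ and $R$ identify the algorithm.

**Proposition 1.** Partition the non-optimal feasible solutions into levels $S_1,S_2,\ldots$ of equal fitness.

1. [9] $T\le\sum_\ell 1/\min_{x\in S_\ell}p(x)$.
2. [1, Theorem 1] If the algorithm rejects ties or the instance is tie-free, then $T=\sum_\ell\sum_{x\in S_\ell}h(x)/p(x)$.

### C. Drift Analysis

Let $(X^{[t]})$ be a finite Markov chain, and let $X'$ denote the successor of a state $X$. The *drift* of a function $c$ is $\Delta c(X)=\mathrm E[c(X')\mid X]-c(X)$. For every stopping time $\tau$ with finite mean, optional stopping gives
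$$\mathrm E\,c(X^{[\tau]})=c(X^{[0]})+\mathrm E\sum_{t<\tau}\Delta c(X^{[t]}). \tag{2}$$

**Proposition 2** (multiplicative drift [15])**.** Let $c$ take values in $\{0\}\cup[c_{\min},c_{\max}]$ with $c_{\min}>0$. If $\Delta c\le-\delta c$ for some $\delta>0$, then $c$ reaches $0$ in mean time at most $(1+\ln(c_{\max}/c_{\min}))/\delta$.

## IV. An Upper Bound on the Cost of Repair

This section shows that $F$ cannot avoid any feasible solution too reliably. A trap that delays $R$ must then also delay $F$.

### A. A Lower Bound on All Hitting Probabilities

**Theorem 1.** For all sufficiently large $n$, every instance, either tie rule and every feasible $x$,
$$h_F(x)\ge2.2^{-n}.$$

*Proof.* Let $a=|x|$ and $\alpha=a/n$. For $y,z\ge0$ with $y+z\le1$, define
$$u(y,z)=e+1-e^z-z(e^y-1).$$
Since $e^y+e^z-1+z(e^y-1)\le e^{y+z}\le e$, we have $e^y\le u\le e$.

Fix a small constant $\eta>0$ and put $s=\eta+\ln u$, so that $s\ge y+\eta$ and $e^s\ge u+\eta$. Choose a constant $k_0$ such that $\sum_{j\le k_0}s^j/j!\ge u+\eta/2$ for all $y,z$. If $a\le k_0$, a single mutation proves the claim, so assume $a>k_0$.

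First, we construct a drift function. Let
$$s_l=s\Big(\frac ln,\frac{a-l}n\Big),\qquad c_k=\prod_{l=1}^k\frac{l}{n s_l}.$$
The sequence $c_k$ decreases from $c_0=1$. Set $c(X)=c_{|x\setminus X|}$ if $X\subseteq x$, and $c(X)=0$ otherwise.

Suppose $X\subseteq x$ misses $k>k_0$ items of $x$. Put $y=k/n$ and $z=(a-k)/n$. Consider three disjoint kinds of mutation that flip no bit outside $x$. All of them produce feasible offspring.

1. Exactly $j$ missing items are added, where $0\le j\le k_0$, and nothing is removed. The contribution to $\mathrm E\,c(X')/c_k$ is
$$\binom kj n^{-j}\Big(1-\frac1n\Big)^{n-j}\frac{c_{k-j}}{c_k}=\Big(1-\frac1n\Big)^{n-j}\frac{s_k\cdots s_{k-j+1}}{j!}=\frac{s(y,z)^j}{e\,j!}+o(1).$$
2. Some items are removed and none is added. The offspring is rejected. The probability is $(e^z-1)/e+o(1)$.
3. Exactly one item is removed and at least one is added. Then $c(X')\ge c_k$, whether or not the offspring is accepted. The probability is $z(e^y-1)/e+o(1)$.

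The error terms are uniform in $a$ and $k$. Summing gives $\mathrm E\,c(X')/c_k\ge1+\eta/(2e)-o(1)$, so $\Delta c(X)\ge0$ for large $n$.

Stop the chain when it leaves the subsets of $x$ or misses at most $k_0$ items. By (2) and $c\le1$, it stops at a subset of $x$ with probability at least $c_a$. At most one further mutation is then needed, so $h_F(x)\ge c_an^{-k_0}/e$. Using $a!\ge(a/e)^a$, we get
$$-\frac1n\ln h_F(x)\le\alpha(1-\ln\alpha)+\int_0^\alpha\ln\big(\eta+\ln u(\alpha-z,z)\big)\,dz+o(1). \tag{3}$$

Next, we bound (3) for all $\alpha$. The means of $u(\alpha-z,z)$ over the two halves of $[0,\alpha]$ are
$$\mu_1=e+1+\frac\alpha4+e^{\alpha/2}-\frac{2(e^\alpha-1)}\alpha,\qquad \mu_2=e+3+\frac{3\alpha}4-e^{\alpha/2}-\frac{2(e^\alpha-1)}\alpha .$$
For fixed $t\in[0,1]$, the function $u((1-t)\alpha,t\alpha)$ is concave and non-increasing in $\alpha$. The same therefore holds for $\mu_1$ and $\mu_2$, and $\mu_i(\alpha)\ge\mu_i(1)>1$.

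By Jensen's inequality, the integral in (3) is at most $\frac\alpha2\sum_i\ln(\eta+\ln\mu_i)$. As $\eta\to0$, the resulting bound converges uniformly to
$$I(\alpha)=\alpha(1-\ln\alpha)+\frac\alpha2(\ln\ln\mu_1+\ln\ln\mu_2).$$
Each $\ln\ln\mu_i$ is concave and non-increasing, so $I$ is concave. To four decimals,
$$I(0.56)=0.7827,\qquad I(0.58)=0.7838,\qquad I(0.60)=0.7835.$$
Concavity gives $\max I\le2I(0.58)-I(0.56)<0.786$. Since $\ln2.2>0.788$, a sufficiently small $\eta$ completes the proof. ∎

### B. From Hitting Probability to Hitting Time

The next theorem allows any repair operator that leaves feasible offspring unchanged.

**Theorem 2.** Let $n$ be sufficiently large. Suppose that the instance is tie-free or that $F$ rejects ties. Then, for every repair operator and either tie rule in $R$,
$$T_R\le2.2^n\,T_F.$$

*Proof.* Feasible offspring are unchanged, so $p_R(x)\ge p_F(x)$ for all $x$. Let $x_\ell$ minimize $p_F$ on $S_\ell$. Proposition 1 and Theorem 1 give
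$$T_R\le\sum_\ell\frac1{p_F(x_\ell)}\le2.2^n\sum_\ell\frac{h_F(x_\ell)}{p_F(x_\ell)}\le2.2^n\,T_F. \qquad ∎$$

These two proofs use only that subsets of feasible sets are feasible and that adding an item strictly increases the fitness. They apply to every problem with these properties.

## V. The Cost of Repair Without Ties

This section shows that the base $2.2$ in Theorem 2 cannot be lowered below $2.15$.

### A. Instance KP4

The numbering of instances continues that of [1]. Let $q\ge m\ge2$ be integer constants, chosen later, and let $n$ be large. Put
$$L=\Big\lfloor\frac{0.44\,n}{q+1}\Big\rfloor,\quad b=qL,\quad a=n-1-b-L,\quad J=\Big\lceil\frac{0.766\,n}{(m+1)\ln n}\Big\rceil .$$
Then $a=0.56n+O(1)$ and $b>a/m$. Let $Z=a+mb$ and $C=nZ+b$.

Table I lists four types of item. The *size* is an auxiliary quantity. The value of the $l$th item is its *score* plus $2^{-l}$, which makes the instance tie-free.

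**Table I. Instance KP4**

| type | number | size | weight | score |
|---|---|---|---|---|
| $A$ | $a$ | $1$ | $n$ | $n^4$ |
| $B$ | $b$ | $m$ | $mn+1$ | $mn^4+2$ |
| $G$ | $L$ | $qm$ | $qmn$ | $qmn^4+n^2$ |
| $D$ | $1$ | $0$ | $b$ | $2J-1$ |

Let a solution contain $i,j,g,d$ items of the four types. Its size is $\sigma=i+mj+qmg$, and its weight is $n\sigma+j+bd$. The following properties are immediate.

- It is feasible if and only if either $\sigma<Z$, or $\sigma=Z$ and $jd=0$.
- Scores are ordered lexicographically by $(\sigma,\;g,\;2j+(2J-1)d)$. A larger score implies a larger value.
- Items of type $B$ have ratio below $n^3$. Items of types $A$ and $G$ have ratio above $n^3$.

The trap is $\hat x=A\cup G\cup D$. It is the only feasible solution with $\sigma=Z$ and $d=1$. The solutions better than $\hat x$ are exactly those with
$$g=L,\qquad d=0,\qquad j\ge J,\qquad i=a-mj. \tag{4}$$

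Intuitively, $F$ reaches $\hat x$ only by collecting almost all of $A$ while avoiding $B$. In contrast, $R$ may collect both types and let repair remove $B$ afterwards.

### B. The (1+1) EA Using Feasibility Rules

The first lemma shows that $\hat x$ is the only obstacle.

**Lemma 1.** The mean number of generations that $F$ spends in non-optimal states other than $\hat x$ is $O(n^{q+4})$.

*Proof.* Let $X\ne\hat x$. In each case below, a feasible move of at most $q+1$ bits raises the score.

1. If $\sigma<Z$ and $i<a$, add an $A$ item, and remove $D$ if present.
2. If $\sigma<Z$ and $i=a$, then $Z-\sigma=m(b-j-qg)\ge m$. Add a $B$ item, and remove $D$ if present.
3. If $\sigma=Z$ and $g<L$, then $d=0$ and $j\ge q$. Exchange $q$ items of $B$ for one of $G$.
4. If $\sigma=Z$, $g=L$ and $i\ge m$, then $d=0$ and $j<b$. Exchange $m$ items of $A$ for one of $B$.

There are $O(n^3)$ scores, so these states take mean time $O(n^{q+4})$.

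The remaining states have the maximum score and share the same counts $i,j,g,d$. Within each type, pair the missing items of the optimum with the present items outside it. Each paired swap is an improvement and has probability at least $1/(en^2)$. The gains sum to the gap to the optimal value, which lies in $\{0\}\cup[2^{-n},1]$. Proposition 2 bounds the remaining time by $O(n^3)$. ∎

The second lemma shows that the trap is almost as unlikely as Theorem 1 permits.

**Lemma 2.** There is a constant $m$ such that, for every sufficiently large constant $q$,
$$h_F(\hat x)\le n^{O(1)}e^{-0.7665n}.$$

*Proof.* The proof has four steps.

*1) An integral.* Let $\alpha=0.56$. For $z\in[0,\alpha]$, write $y=\alpha-z$ and define
$$u(z)=e-(e^z-1)\big(1+(e-1)y\big),\qquad\psi=\ln\ln u .$$
Since $u'\le(e-2)e^z-(e-1)<0$, the function $u$ decreases from $e$ to $u(\alpha)>1.967$. Also $u''\le(2e-3)e^\alpha$, so $\psi''\le u''/(u\ln u)<3.3$. At $z=0,0.07,\ldots,0.56$, the values of $-\psi$ to four decimals are
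$$0,\ 0.0517,\ 0.1054,\ 0.1603,\ 0.2153,\ 0.2685,\ 0.3176,\ 0.3594,\ 0.3904.$$
The trapezoidal sum for $\int_0^\alpha\psi$ exceeds $-0.1172$. It overestimates the integral by at most $3.3\,\alpha\,(0.07)^2/12<0.0008$. As $\alpha(1-\ln\alpha)>0.8846$, we obtain
$$\int_0^\alpha\ln\frac{\ln u(z)}{y}\,dz>0.7666 .$$
We can therefore fix $\eta\in(0,0.1]$ such that $\rho(z)=\ln u(z)/(y+\eta)$ satisfies
$$\int_\eta^\alpha\ln\rho(z)\,dz>0.7665. \tag{5}$$
The function $\rho$ is continuous, $\rho>1$, and $y\rho<\ln u\le1$. Let $\bar\rho$ be its maximum.

Let $U$ and $V$ be independent Poisson variables with means $y$ and $z$. Separate the case $V=0$, and use $(U-V)^+\le(U-1)^+$ when $V\ge1$. This gives
$$e^\alpha\,\mathrm E\rho^{(U-V)^+}\le e^{y\rho}+(e^z-1)\Big(1+y\sum_{k\ge1}\frac{(y\rho)^{k-1}}{k!}\Big)\le e^{y\rho}+e-u<e.$$
By compactness, there is $\delta>0$ such that, for all $z$,
$$e^{\alpha-1}\,\mathrm E\rho^{(U-V)^+}\le1-3\delta. \tag{6}$$

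*2) The drift function.* Choose constants in the following order.

- Take $\varepsilon\in(0,0.1]$ and $\theta=e^{-1/\varepsilon}$ with $(\varepsilon+\theta)e^{\bar\rho}\le\delta$.
- Put $\Lambda=\max\{\bar\rho,1/\theta\}$ and $\Gamma=e^{\Lambda^2/2}$.
- Take $m\ge2$ with $\Gamma\sqrt{2/m}\le\delta$, and put $\gamma=\eta^m/(30\,m!)$.
- Take $K\ge1$ and any $q\ge m$ with $\Gamma/K+\Gamma/\sqrt q\le\gamma/2$.

Define
$$c(X)=\theta^{\,j}\;K^{\min\{Z-\sigma,\,m^2\}}\prod_{l=i}^{a-1}\frac1{\rho(\alpha l/a)} .$$
Then $c(\hat x)=1$. Let $Q=c(X')/c(X)$, and let $W$ be the number of flipped bits. The size never decreases, so $Q\le\Lambda^W$. Since $\mathrm E\Lambda^{2W}\le e^{\Lambda^2}$, the Cauchy–Schwarz inequality gives, for every event $E$,
$$\mathrm E[\Lambda^W;E]\le\Gamma\sqrt{\Pr(E)}. \tag{7}$$
Note also that a bit of $G\cup D$ flips with probability at most $(L+1)/n\le1/q$.

*3) The drift.* Let $X\ne\hat x$ be non-optimal. There are three cases.

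*Case 1: $j\le\varepsilon n$, $i\ge\eta n$ and $Z-\sigma\ge m^2$.* Call a mutation exceptional if $W\ge m$ or a bit of $G\cup D$ flips. This has probability at most $2/m$. By (7), exceptional mutations contribute at most $\delta$ to $\mathrm EQ$.

Every other offspring is feasible. It is accepted if it increases $j$ and rejected if it decreases $j$, because fewer than $m$ bits of $A$ flip. Let $U_A$ be the number of added $A$ items. It is independent of the flips in $B$, and $\mathrm E\bar\rho^{\,U_A}\le e^{\bar\rho}$. The non-exceptional mutations split as follows.

- If a $B$ item is removed, then $Q\le\bar\rho^{\,U_A}$. This contributes at most $\varepsilon e^{\bar\rho}$.
- If a $B$ item is added and none is removed, then $Q\le\theta\bar\rho^{\,U_A}$. This contributes at most $\theta e^{\bar\rho}$.
- Otherwise no bit outside $A$ flips, an event of probability $e^{\alpha-1}+o(1)$. Then $i$ grows by the positive part of additions minus removals. There are fewer than $m$ of each, and their joint probabilities converge uniformly to those of $(U,V)$ with $z=\alpha i/a$. By (6) and the uniform continuity of $\rho$, this contributes at most $1-3\delta+o(1)$.

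Thus $\mathrm EQ\le1-\delta+o(1)\le1$.

*Case 2: $j\le\varepsilon n$, $i\ge\eta n$ and $Z-\sigma<m^2$.* Steps that increase $\sigma$ have $Q\le\Lambda^W/K$ and contribute at most $\Gamma/K$. Steps that flip a bit of $G\cup D$ contribute at most $\Gamma/\sqrt q$.

Every other step preserves $\sigma$, $g$ and $d$. It cannot decrease $j$ or increase $i$, so $Q\le1$. Among these steps, an exchange of $m$ items of $A$ for one of $B$ is feasible and accepted, and it gives $Q\le\theta\le1/2$. Such an exchange has probability at least $\binom im(b-j)n^{-m-1}/e\ge\gamma$. Hence
$$\mathrm EQ\le\Gamma/K+\Gamma/\sqrt q+1-\gamma/2\le1 .$$

*Case 3: $j>\varepsilon n$ or $i<\eta n$.* In the first situation, $\theta^j\le e^{-n}$. In the second, (5) bounds the product in $c(X)$ by $e^{-0.7665n}$ for large $n$. In both, $c(X)=O(e^{-0.7665n})$. By (7), $\Delta c(X)\le\Gamma c(X)=O(e^{-0.7665n})$.

*4) The hitting probability.* Stop the chain at $\hat x$ or at the optimum. By Lemma 1, the stopping time has mean $O(n^{q+4})$. The empty set belongs to Case 3. Therefore (2) gives $h_F(\hat x)=O(n^{q+4}e^{-0.7665n})$. ∎

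### C. The (1+1) EA Using Greedy Repair

With repair, the exponent of the hitting probability can be made arbitrarily small.

**Lemma 3.** There is an absolute constant $\kappa$ such that $h_R(\hat x)\ge e^{-\kappa n(\ln q)/q}$ for all constants $q\ge m\ge2$ and large $n$.

*Proof.* We follow the route $\emptyset\to A\cup B\to A\cup G\to\hat x$. Note that $n/(5q)\le L\le n/q$ and $Z/L\le5q^2$.

Let $t=\lceil en\ln(2Z/L)\rceil$. With probability at least $e^{-2(L+1)t/n}$, no bit of $G\cup D$ flips during the first $t$ generations. Condition on this event. All offspring are then feasible, and $Z-\sigma$ is the total size of the missing items of $A\cup B$. It never increases, and single additions shrink its mean by a factor $1-1/(en)$ per generation. By Markov's inequality, at most $L$ of these items are missing at time $t$ with probability at least $1/2$.

The next generations add the missing items one at a time with probability at least
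$$\prod_{l=1}^L\frac l{en}\ge\Big(\frac L{e^2n}\Big)^L .$$
The state is then $A\cup B$.

With at least the same probability, the next $L$ mutations each add one item of $G$. Each time, repair removes exactly $q$ items of $B$. The result is accepted because $\sigma$ is unchanged and $g$ increases. Finally, $D$ is added with probability at least $1/(en)$. Each of these factors is at least $e^{-O(n(\ln q)/q)}$, with an absolute implied constant. ∎

### D. Comparison

**Theorem 3.** There are constants $m$ and $q$ such that, for all large $n$, the tie-free instance KP4 satisfies
$$T_F=O(n^{q+4}),\qquad T_R\ge2.15^n .$$

*Proof.* Let $k=(m+1)J=0.766\,n/\ln n+O(1)$. By (4), a mutation of $k+1$ bits improves $\hat x$. Hence $1/p_F(\hat x)\le en^{k+1}=n^{O(1)}e^{0.766n}$. Proposition 1 and Lemmas 1 and 2 give
$$T_F\le O(n^{q+4})+n^{O(1)}e^{-0.0005n}=O(n^{q+4}).$$

Repair adds no item, and it removes no $A$ item while a $B$ item is present. By (4), an improvement of $\hat x$ under $R$ requires a mutation that adds at least $J$ items of $B$ and removes at least $mJ$ items of $A$. Thus $p_R(\hat x)\le\binom nk n^{-k}\le1/k!$, where $k!=e^{(0.766+o(1))n}$. By Lemma 3,
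$$T_R\ge\frac{h_R(\hat x)}{p_R(\hat x)}\ge e^{(0.766-\kappa(\ln q)/q-o(1))n}.$$
Since $\ln2.15<0.7655$, a sufficiently large $q$ proves the claim. ∎

## VI. The Cost of Repair With Ties

This section shows that Theorem 2 fails when both algorithms accept ties.

### A. Instance KP5

Let $n\ge4$ and $1\le L\le n/2$. Put $N=n-L$ and $k_t=\lfloor tN/L\rfloor$ for $0\le t\le L$. Consecutive values of $k_t$ differ by at least $1$ and at most $m=\lceil n/L\rceil-1$. The capacity is $C=2^N-1$. Table II lists $N$ small items and $L$ large items.

**Table II. Instance KP5**

| item | value | weight |
|---|---|---|
| small item $l$, $\ 0\le l<N$ | $2^l$ | $2^l$ |
| $G_0$ | $2^N-1-\frac14$ | $2^N-1-\frac34$ |
| $G_t$, $\ 0<t<L$ | $2^N-2^{k_t}-\frac14$ | $2^N-2^{k_t}-\frac38$ |

The small items have the lowest ratio. The item $G_0$ has the highest, since it is the only item with ratio above $1+2^{-N-1}$.

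No two large items fit together. Beside $G_t$, the small items with $l<k_t$ fit simultaneously, and no other small item fits. Let $P_t$ consist of $G_t$ and these $k_t$ items. Let $P_L$ consist of all small items.

The unique optimum is $P_L$, with value $C$. The solutions $P_0,\ldots,P_{L-1}$ form a plateau with value $C-\frac14$. All other feasible solutions are worse. Intuitively, $F$ crosses this plateau by a symmetric random walk, whereas repair keeps sending $R$ back to $P_0$.

### B. Comparison

**Theorem 4.** If both algorithms accept ties, then KP5 satisfies
$$T_F=O\big(L^2n^{\lceil n/L\rceil+1}\big),\qquad T_R\ge\tfrac14\,n^{\,n-L+1}.$$

*Proof.* *1) Feasibility rules.* The quantity $\lfloor C-f(X)\rfloor$ never increases. It equals the total value of the missing small items that still fit. Each of these items is added alone with probability at least $1/(en)$. By Proposition 2, some $P_t$ is reached in mean time $O(n^2)$.

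The rest is a direct form of the commute-time bound for symmetric walks [16]. Let $M_t$ be the mean time from $P_t$ to $P_L$. Let $p_{tu}=p_{ut}$ be the probability of mutating $P_t$ into $P_u$. For $t<L$,
$$\sum_u p_{tu}(M_t-M_u)=1.$$
Suppose $M_r>M_{r+1}$, and sum these equations over $H=\{t:M_t>M_{r+1}\}$. Terms with both indices in $H$ cancel, and the other terms are non-negative. Hence $p_{r,r+1}(M_r-M_{r+1})\le|H|\le L$. Since $p_{r,r+1}\ge n^{-m-2}/e$, every $M_t$ is at most $eL^2n^{m+2}$.

*2) Greedy repair.* Every offspring containing $G_0$ is repaired to $P_0$. Consider the first generation that flips $G_0$ or small item $0$. The optimum cannot have been reached earlier. By symmetry, $G_0$ flips in this generation with probability at least $1/2$. So $h_R(P_0)\ge1/2$.

For $u\ge1$, the solution $P_u$ contains a small item, so a repair that ends in $P_u$ has removed no large item. A move from $P_t$ to $P_u$ with $u>t$ must therefore flip $G_t$, the $k_u-k_t$ missing small items, and also $G_u$ if $u<L$. Its probability is at most $n^{k_t-k_u-2}$ for $u<L$, and at most $n^{k_t-N-1}$ for $u=L$.

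Define a drift function, increasing in $t$, by
$$c(P_0)=0,\qquad c(P_t)=2n^{k_t-N}\ \ (0<t<L),\qquad c(P_L)=1.$$
Moves to larger indices contribute at most
$$2Ln^{k_t-N-2}+n^{k_t-N-1}\le2n^{k_t-N-1}$$
to $\Delta c(P_t)$. For $t>0$, the chain returns to $P_0$ with probability $1/n$, which contributes $-2n^{k_t-N-1}$. Thus $\Delta c(P_t)\le0$ for $0<t<L$, and $\Delta c(P_0)\le2n^{-N-1}$.

By (2), the mean time from $P_0$ to $P_L$ is at least $n^{N+1}/2$. Multiplying by $h_R(P_0)$ proves the claim. ∎

**Corollary 1.** Suppose both algorithms accept ties.

1. For each fixed $\varepsilon\in(0,1/2)$, there are instances with $T_F=O(n^{\lceil1/\varepsilon\rceil+3})$ and $T_R\ge n^{(1-\varepsilon)n}/4$.
2. The worst-case ratio $T_R/T_F$ lies between $n^{n-2\sqrt n-O(1)}$ and $n^n$.

*Proof.* Take $L=\lceil\varepsilon n\rceil$ for the first claim and $L=\lfloor\sqrt n\rfloor$ for the second. The upper bound follows from (1). ∎

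## VII. Comparison of Loss and Gain

This section completes the comparison by determining the largest gain from repair. The instance is a simple variant of the traps in [1] and [5].

**Proposition 3.** Under either tie rule, the worst-case ratio $T_F/T_R$ is $\Theta(n^{n-1})$. This order is attained on a tie-free instance.

*Proof.* If the optimum is unique, $R$ must flip a fixed item of it at least once. Then $T_R\ge n$, while $T_F\le n^n$. If there are several optima, every solution is within distance $n-1$ of one of them, so $T_F\le en^{n-1}$. This proves the upper bound.

For the lower bound, let $C=n-1$. Item 1 has value $2n$ and weight $n-1$. Each item $l\ge2$ has value $1+2^{-l}$ and weight $1$. Every offspring containing item 1 is repaired to the optimum $\{1\}$, so $T_R=n$.

With probability $\Omega(1)$, the first mutation of $F$ selects exactly three of the other items. From then on, a jump to $\{1\}$ has probability at most $n^{-4}$ per generation. The chain reaches $\{1\}$ or $\{2,\ldots,n\}$ in mean time $O(n\log n)$, so it visits the latter with probability $\Omega(1)$. Leaving that state takes mean time $n^n$. ∎

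Table III summarizes the results for large $n$.

**Table III. Worst-case ratios of mean hitting times**

| | shown in [1] | both accept ties | tie-free, or $F$ rejects ties |
|---|---|---|---|
| loss $T_R/T_F$ | $\Omega(n)$ | $n^{n-O(\sqrt n)}$ | between $2.15^n$ and $2.2^n$ |
| gain $T_F/T_R$ | $\Omega(n^{n-2})$ | $\Theta(n^{n-1})$ | $\Theta(n^{n-1})$ |

## VIII. Conclusions

This paper identifies two ways in which repair harms an elitist EA. First, it can raise the probability of entering a trap. This costs at most a singly exponential factor, because the EA without repair already visits every feasible solution with probability at least $2.2^{-n}$. Secondly, it can bias the walk on a plateau, which can cost a factor $n^{n-o(n)}$. Each mechanism can make an easy knapsack instance exponentially hard.

The results have some limitations. The exact base between $2.15$ and $2.2$ is not determined, and the polynomial in Theorem 3 has a large constant degree. The instances use numbers with $\Theta(n)$ bits, and the analysis assumes the empty initial knapsack of [1]. Polynomially bounded integer data, random initialization and populations are left for future work.
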